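\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sd}{\mathsf d}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\title{Stochastic neural field equations beyond Lipschitz noise:
Discontinuity and non-existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

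\begin{abstract}
The stochastic neural field equation has a random field solution, which inherits the H\"older regularity of the data and the noise, when the diffusion coefficient $\sigma$ is Lipschitz. We determine how far this hypothesis can be weakened, among moduli of continuity $m$ such that $m(r)/r$ is non-increasing and $m(r)/r^a$ is non-decreasing for some $a>0$. The existence theorem extends to every $\sigma$ with modulus $m$ if and only if $\int_0 m(r)^{-2}dr=\infty$. When the integral converges, there is a bounded, uniformly positive $\sigma$ with this modulus for which not even a local weak solution exists, however smooth the noise. The regularity theorem extends if and only if $m(r)=o(r\sqrt{\log(1/r)})$. We also show that smooth data can produce discontinuities. For each $\gamma\in(1/2,1)$ we construct $\gamma$-H\"older coefficients, arbitrarily close to a constant, with the following property. If the noise and connectivity kernels are regular of some order $\alpha>\gamma$ and the initial condition has bounded moments, then at each fixed positive time the unique solution is almost surely discontinuous on a dense set.
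\vspace{5pt}

\noindent\textit{Keywords:} Stochastic neural fields, multiplicative noise, non-Lipschitz coefficients, non-existence of weak solutions, spatial discontinuity.
\vspace{5pt}

\noindent\textit{AMS subject classifications:} 60H20, 60H10, 60G17, 92C20.
\end{abstract}

\section{Introduction}

Neural fields describe the activity of a piece of cortex by an integro-differential equation for a voltage depending on time and position \cite{WC,Amari}. To study the effect of fluctuations, Bressloff and Webber \cite{BW} added a multiplicative noise that is white in time and correlated in space. In $N$ dimensions the equation reads
\begin{equation}\label{NF}
dY(t,x)=\Big[-Y(t,x)+\int_{\R^N}w(x,y)G(Y(t,y))dy\Big]dt+\sigma(Y(t,x))dW^\varphi(t,x).
\end{equation}
Here $w$ is the connectivity kernel, $G$ is a bounded Lipschitz gain function, and $W^\varphi$ is obtained by convolving space-time white noise in space with a function $\varphi\in L^2(\R^N)$.

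Faugeras and Inglis \cite{FI} proved two basic theorems about \eqref{NF}. Their existence theorem gives a unique random field solution when the rows of $w$ are bounded in $L^1$. Their regularity theorem shows that if $w$, $\varphi$ and the initial condition are regular of order $\alpha\le1$, then the solution is H\"older continuous in space of every order below $\alpha$. Both theorems require $\sigma$ to be Lipschitz. The other well-posedness results that we know for this equation, for example those in \cite{KR,LS,KT,OT}, also concern noise that is additive or Lipschitz in the state. Finite-size expansions, on the other hand, lead to square-root coefficients \cite{Bressloff}.

Two expectations are natural when the Lipschitz condition is dropped. The first is that continuity of $\sigma$ should still give a weak solution. This is true for finite networks, by Skorokhod's theorem \cite{Skorokhod}, and for equations with a compact semigroup \cite[Chapter 8]{DZ}. The second is that, as long as \eqref{NF} is well-posed, smooth data and smooth noise should give a continuous profile.

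The aim of this article is to show that both expectations are false, and to find the exact limits of the two theorems of \cite{FI}. Let $m$ be a modulus of continuity with the monotonicity properties stated in the abstract. Under the standing assumptions of Section \ref{sec:setting} we prove the following.
\begin{itemize}
\item[(i)] If $\int_0m(r)^{-2}dr=\infty$, then \eqref{NF} has a unique solution for every $\sigma$ with modulus $m$. Otherwise there is a bounded, uniformly positive $\sigma$ with modulus $m$ for which there is no solution on any probability space, even locally in time and space (Theorems \ref{thm:exist} and \ref{thm:none}). On the H\"older scale, the threshold for \emph{weak existence} is therefore $1/2$.
\item[(ii)] The regularity theorem holds for every $\sigma$ with modulus $m$ if and only if $m(r)=o(r\sqrt{\log(1/r)})$ (Theorems \ref{thm:reg} and \ref{thm:cantor}). The counterexample allows smooth kernels and uses a H\"older continuous initial condition.
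\item[(iii)] Let $1/2<\gamma<\alpha\le1$. There are $\gamma$-H\"older coefficients, arbitrarily close to $1$, such that for all $w$ and $\varphi$ regular of order $\alpha$ and every initial condition, the unique solution is at each fixed $t>0$ almost surely discontinuous on a dense set (Theorem \ref{thm:jumps}).
\end{itemize}

The positive halves of (i) and (ii) adapt classical arguments, due respectively to Yamada and Watanabe \cite{YW} and to the theory of log-Lipschitz flows \cite{FZ,FIZ}. Our contribution lies in the negative halves and in (iii).

The closest earlier work concerns a single site. Barlow \cite{Barlow} constructed positive H\"older coefficients of any order below $1/2$ for which a scalar equation has no strong solution, and we borrow from him the idea of a coefficient that oscillates on every interval. His equations do have weak solutions, whereas \eqref{NF} has none. Detecting the absence of a strong solution by slightly perturbing the noise is an idea from the theory of noise sensitivity \cite{Tsirelson,LJR}. Peano's theorem is known to fail in infinite dimensions for specially constructed drifts \cite{Godunov}, but here the drift can be linear and the failure is due to the noise. For H\"older coefficients of order at least $1/2$, stability estimates were obtained in \cite{GR,GZ}. Failure of Malliavin differentiability is shown in \cite{GZ}, and counterexamples to strict comparison are given in \cite{Larsen}.

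The mechanism behind the discontinuities is that of Harris's coalescing flows \cite{Harris}, where the condition $\int_0rm(r)^{-2}dr<\infty$ of Theorem \ref{thm:cantor} has its origin. Those flows preserve order. Equation \eqref{NF} does not, because neighbouring sites are driven by different Brownian motions, which continually create new oscillations. We deal with this by a thinning procedure. It follows fewer and fewer cells of a fine grid, so that the oscillations created between them remain summable.

The article is arranged as follows. Section \ref{sec:pos} sets up the equation and proves the positive results. Section \ref{sec:rough} constructs the coefficients and proves the occupation estimate on which all the negative results rest. Section \ref{sec:none} treats non-existence, for random fields and for Hilbert space valued processes. Section \ref{sec:loss} treats the loss of regularity, and Section \ref{sec:concl} concludes.

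\vspace{0.2cm}
\noindent\textbf{Notation:} We work on a filtered probability space $(\Omega,\cF,(\cF_t),\bbP)$ satisfying the usual conditions, and abbreviate $\E[\,\cdot\,|\cF_s]$ to $\E_s$. We write $v^\pm=\max(\pm v,0)$, $u\wedge v=\min(u,v)$, $|I|$ for the length of an interval, and $\#$ for cardinality. The positive constants $c$ and $C$ may change from line to line.

\section{Solutions under a modulus of continuity}\label{sec:pos}

\subsection{The equation and its solutions}\label{sec:setting}

Let $W$ be a space-time white noise on $\R^+\times\R^N$ with respect to $(\cF_t)$, in the sense of \cite{Walsh}. Let $\|\varphi\|_{L^2}=1$; any other non-zero norm can be absorbed into $\sigma$. Set
\[
B^x_t:=W^\varphi(t,x)=\int_0^t\int_{\R^N}\varphi(x-y)W(dsdy),\qquad
\eps(z):=\|\varphi-\varphi(\cdot+z)\|_{L^2}.
\]
Each $B^x$ is a standard Brownian motion, and $\langle B^x,B^{x'}\rangle_t=(1-\frac12\eps(x'-x)^2)t$. The function $\eps$ is continuous, subadditive and at most $2$. It is strictly positive for $z\ne0$, because a non-zero function in $L^2$ cannot be periodic.

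The following two assumptions are in force throughout.
\begin{itemize}
\item[\textbf{(A1)}] $G$ is bounded and Lipschitz, $w$ is Borel, and $\sup_x\|w(x,\cdot)\|_{L^1}<\infty$.
\item[\textbf{(A2)}] $Y_0$ is $\mathcal B(\R^N)\otimes\cF_0$-measurable, and $\sup_x\E|Y_0(x)|^p<\infty$ for every $p\ge1$.
\end{itemize}
We put $M:=\|G\|_\infty\sup_x\|w(x,\cdot)\|_{L^1}$. For questions of regularity we use the condition of \cite{FI}, with $\alpha\in(0,1]$:
\begin{equation}\tag{\textbf{A3}$_\alpha$}
\|w(x,\cdot)-w(x',\cdot)\|_{L^1}+\eps(x'-x)\le C|x'-x|^\alpha,\qquad x,x'\in\R^N.
\end{equation}
The left-hand side is bounded, so (\textbf{A3}$_1$) implies (\textbf{A3}$_\alpha$) for every $\alpha$.

By a \emph{modulus} we mean a continuous function $m:\R^+\to\R^+$ with $m(0)=0$ and $m(r)=r$ for $r\ge1$, such that
\[
\ell(r):=m(r)/r\ \text{ is non-increasing},\qquad m(r)/r^a\ \text{ is non-decreasing for some }a\in(0,1].
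\]
We write $\sigma\in C^m$ if $|\sigma(u)-\sigma(v)|\le C_\sigma m(|u-v|)$ for all $u,v$. Such a function has linear growth. The Lipschitz case is $m(r)=r$, and the H\"older case is $m_\gamma(r):=\max(r,r^\gamma)$.

\begin{defin}\label{def:sol}
For a predictable random field $Y$ let $F(t,x):=\int w(x,y)G(Y(t,y))dy$, so that $|F|\le M$. We call $Y$ a solution to \eqref{NF} if, for every $x$, the process $Y(\cdot,x)$ has a continuous modification $X^x$ satisfying
\begin{equation}\label{site}
dX^x_t=(F(t,x)-X^x_t)dt+\sigma(X^x_t)dB^x_t,\qquad X^x_0=Y_0(x).
\end{equation}
\end{defin}

Applying It\^o's formula to $e^tX^x_t$ shows that this is equivalent to the mild formulation in \cite{FI}. Since $F$ is bounded and $\sigma$ has linear growth,
\begin{equation}\label{moments}
\sup_x\E\sup_{t\le T}|X_t^x|^p<\infty\qquad\text{for all }p\ge1,\ T>0,
\end{equation}
with a bound depending on $\sigma$ only through its growth constant. We shall use \cite[Theorem 3.9]{FI}, which implies that under (\textbf{A1}) and (\textbf{A2}) a solution exists whenever $\sigma$ is Lipschitz.

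Given two sites $x\ne x'$, we write $X=X^x$, $X'=X^{x'}$, $D=X'-X$, $\Delta=F(\cdot,x')-F(\cdot,x)$ and $\eps=\eps(x'-x)$. Then
\begin{equation}\label{D}
dD_t=(\Delta_t-D_t)dt+dZ_t,\qquad d\langle Z\rangle_t=q_tdt,
\end{equation}
where $Z$ is a continuous square-integrable martingale and
\begin{equation}\label{q}
q=(\sigma(X')-\sigma(X))^2+\eps^2\sigma(X)\sigma(X').
\end{equation}

\subsection{Existence and uniqueness}

We begin with the Yamada--Watanabe estimate. For $\tau,\eps>0$ define
\begin{equation}\label{Gamma}
\Gamma(\tau,\eps):=\inf_{\delta>0}\Big\{\delta+\frac{\tau}{A_\delta}\Big\},\qquad
A_\delta:=\int_0^\delta\frac{dr}{m(r)^2+\eps^2}\ge\frac{\delta}{m(\delta)^2+\eps^2}.
\end{equation}

\begin{lem}\label{lem:YW}
Let $D$ be any process of the form \eqref{D} with $\E|D_0|<\infty$, $\Delta$ bounded, and $q\le C_1(m(|D|)^2+\eps^2)$. Then, for $s<t$,
\[
\E_sD_t^\pm\le D_s^\pm+\E_s\int_s^t|\Delta_u|du+(1+C_1)\Gamma(t-s,\eps).
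\]
\end{lem}

\begin{proof}
Let $\phi\in C^1$ vanish on $(-\infty,0]$ and satisfy $\phi''=\Ind_{(0,\delta)}/(A_\delta(m^2+\eps^2))$. Then $0\le\phi'\le1$ and $v^+-\delta\le\phi(v)\le v^+$. Moreover $\phi'(D)(\Delta-D)\le|\Delta|$ and $\phi''(D)q\le C_1/A_\delta$. It\^o's formula, which is valid for $C^1$ functions with Lipschitz derivative, gives the bound for $D^+$. Apply this to $-D$ for the other sign.
\end{proof}

\begin{thm}\label{thm:exist}
If $\int_0^1m(r)^{-2}dr=\infty$ and $\sigma\in C^m$, then \eqref{NF} has a solution, unique up to modification.
\end{thm}

\begin{proof}
The hypothesis gives $\Gamma(T,\eps)\to0$ as $\eps\to0$.

\vspace{0.2cm}
\noindent\textit{Existence:} Let $\sigma_n$ be a mollification of $\sigma$ at scale $1/n$. It is Lipschitz, it lies in $C^m$ with constant $C_\sigma$, and $\|\sigma_n-\sigma\|_\infty\le Cm(1/n)$. Let $Y_n$ be the corresponding solution. Lemma \ref{lem:YW} applies to $Y_n(\cdot,x)-Y_k(\cdot,x)$ with $\eps=m(1/n)+m(1/k)$. By (\textbf{A1}), the function $h(t):=\sup_x\E|Y_n(t,x)-Y_k(t,x)|$ therefore satisfies
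\[
h(t)\le C\int_0^th(s)ds+C\Gamma(T,\eps),\qquad t\le T.
\]
Gronwall's lemma and \eqref{moments} show that $(Y_n(t,x))$ is Cauchy in $L^2(\Omega)$, uniformly on $[0,T]\times\R^N$. The pointwise limit of a rapidly converging subsequence (set to $0$ where it does not exist) is a predictable field $Y$. Every term of the integrated form of \eqref{site} converges in $L^2(\Omega)$, so $Y$ is a solution.

\vspace{0.2cm}
\noindent\textit{Uniqueness:} The same inequality holds for the difference of two solutions, with any $\eps>0$.
\end{proof}

\subsection{Regularity}

\begin{thm}\label{thm:reg}
Suppose that $m(r)=o(r\sqrt{\log(1/r)})$ as $r\to0$ and that $\sigma\in C^m$. Assume {\rm(\textbf{A3}$_\alpha$)}, and that $\E|Y_0(x')-Y_0(x)|^p\le C_p|x'-x|^{\alpha p}$ for every $p\ge2$. Then the solution has a modification that is locally H\"older continuous of every order below $1/2$ in time and of every order below $\alpha$ in space.
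\end{thm}

\begin{proof}
Let $\delta=|x'-x|^\alpha\le1$ and $R=(D^2+\delta^2)^{1/2}$. We have $|\Delta|\le CR$ and $m(|D|)\le m(R)\le\ell(\delta)R$. By \eqref{q} and Young's inequality, for $p\ge2$ the drift of $R^p$ is at most
\[
C_p\big[\ell(\delta)^2R^p+\delta^p(1+|X|^p+|X'|^p)\big].
\]
Hence $\E|D_t|^p\le C\delta^p\exp(C_p\ell(\delta)^2T)$ for $t\le T$. Since $\ell(\delta)^2=o(\log(1/\delta))$, this is at most $C|x'-x|^{\eta p}$ for each $\eta<\alpha$. Also $\E|X_t-X_s|^p\le C|t-s|^{p/2}$ by \eqref{moments} and Burkholder's inequality. Kolmogorov's theorem finishes the proof.
\end{proof}

\section{Rough diffusion coefficients}\label{sec:rough}

We now turn to coefficients that attain their modulus on every interval. For these, the difference between two sites behaves, on average, as though $q$ were equal to its upper bound $m(|D|)^2+\eps^2$.

\subsection{Construction}

\begin{defin}
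A function $\sigma\in C^m$ is $m$-rough if it is bounded, $\underline\sigma:=\inf\sigma>0$, and there is $c_0>0$ such that $\sup_I\sigma-\inf_I\sigma\ge c_0m(|I|)$ for every interval $I$ with $|I|\le1$.
\end{defin}

\begin{lem}\label{lem:rough}
If $\ell$ is unbounded, there is a bounded function $S\ge0$ such that $1+\mu S$ is $m$-rough for every $\mu>0$.
\end{lem}

\begin{proof}
Necessarily $a<1$. Fix $A\ge4$ with $A^{-a/(1-a)}\le1/4$, and choose $1=p_0>p_1>\cdots$ with $\ell(p_j)=A^j$. From
\[
\frac{Ap_{j+1}}{p_j}=\frac{m(p_{j+1})}{m(p_j)}\le\Big(\frac{p_{j+1}}{p_j}\Big)^a
\]
we get $Ap_{j+1}/p_j\le1/4$. Define
\begin{equation}\label{S}
S(y):=\sum_{j\ge0}A^j\operatorname{dist}(y,p_j\mathbb Z).
\end{equation}
The $j$th term has slopes $\pm A^j$. The terms before it sum to a function with Lipschitz constant at most $A^j/3$. The terms after it sum to a function with values in $[0,\frac23m(p_{j+1})]$. For $p_{j+1}<r\le p_j$ this gives
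\[
|S(y+r)-S(y)|\le\tfrac43A^jr+\tfrac23m(p_{j+1})\le2m(r).
\]
As $S$ is bounded, $S\in C^m$.

Now let $|I|=r\le1$, and choose $j\ge0$ with $4Ap_{j+1}<r\le4Ap_j$. The $j$th term is affine on a subinterval of $I$ of length $r'=\frac12(r\wedge p_j)$. We have $Ap_{j+1}\le r'/2$, that is, $m(p_{j+1})\le A^jr'/2$. The increment of $S$ over the subinterval is therefore at least $A^jr'(1-\frac13-\frac13)$ in absolute value. Since $r'\ge r/(8A)$ and $A^{j+1}\ge\ell(r)$, this is at least $m(r)/(24A^2)$.
\end{proof}

\subsection{An occupation estimate for two sites}

\begin{prop}\label{prop:occ}
Let $\sigma$ be $m$-rough, let $x\ne x'$, and let $\zeta$ be a bounded stopping time. Suppose that $X$ and $X'$ have integrable initial values and solve \eqref{site} at $x$ and $x'$ on $[0,\zeta]$, for some predictable $F(\cdot,x)$ and $F(\cdot,x')$ bounded by $M$. Put
\[
\sd:=\E\Big[|D_0|+|D_\zeta|+\int_0^\zeta(|D_t|+|\Delta_t|)dt\Big].
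\]
Then, for every non-decreasing $g:\R^+\to\R^+$,
\begin{equation}\label{occ}
\E\int_0^\zeta g(|D_t|)dt\le C\,\sd\int_0^\infty\frac{g(r)\,dr}{m(r)^2+\eps^2},
\end{equation}
where $C$ depends only on $\sigma$, $m$ and $M$.
\end{prop}

\begin{proof}
All constants in this proof depend only on $\sigma$, $m$ and $M$.

\vspace{0.2cm}
\noindent\textit{Step 1: Quadratic variation near zero.}
Let $\phi(0)=\phi'(0)=0$ and $\phi''=\Ind_{[-2r,2r]}$. Then $|\phi'|\le2r$ and $0\le\phi(v)\le2r|v|$, so It\^o's formula gives
\begin{equation}\label{qv}
\E\int_0^\zeta\Ind_{\{|D_t|\le2r\}}q_tdt\le4r\sd,\qquad r>0.
\end{equation}
Since $q\ge\underline\sigma^2\eps^2$, it follows that
\begin{equation}\label{small}
\E\int_0^\zeta\Ind_{\{|D_t|\le r\}}dt\le C\sd r/\eps^2.
\end{equation}
In particular $D\ne0$ almost everywhere on $[0,\zeta]$.

\vspace{0.2cm}
\noindent\textit{Step 2: Points at which $q$ is large.}
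Fix an integer $K$ with $c_0K^a\ge2C_\sigma+1$, and let $r\le1/K$. On an interval of length $Kr$ the oscillation of $\sigma$ is at least $c_0K^am(r)$. On the $K+1$ equally spaced points of that interval it is therefore at least $m(r)$. So for each $i\in\mathbb Z$ there is $y_i\in[2iKr,(2i+1)Kr]$ with
\[
|\sigma(y_i+r)-\sigma(y_i)|\ge m(r)/K.
\]
Note that $r\le y_{i+1}-y_i\le3Kr$. Fix $\vartheta\in(0,1/4)$ with $2C_\sigma(2\vartheta)^a\le1/(2K)$, and let
\[
\mathcal N:=\bigcup_i[y_i-\vartheta r,y_i+\vartheta r],\qquad I:=[r-\vartheta r,r+\vartheta r].
\]
Since $m(2\vartheta r)\le(2\vartheta)^am(r)$, formula \eqref{q} shows that
\begin{equation}\label{good}
q\ge m(r)^2/(4K^2)\qquad\text{whenever }X\in\mathcal N\text{ and }D\in I.
\end{equation}

\vspace{0.2cm}
\noindent\textit{Step 3: A corrector.}
We construct $u\in C^2(\R)$ such that, for all $y\in\R$ and $|f|\le M$,
\begin{equation}\label{corr}
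|u|\le Cr^2,\qquad|u'|\le Cr,\qquad
\tfrac12\sigma(y)^2u''(y)+(f-y)u'(y)\ge1-C\Ind_{\mathcal N}(y).
\end{equation}
Choose $\lambda\ge1$ with $\frac12\underline\sigma^2\lambda^2-\lambda(3K+M)\ge1$. Let $s_i=1$ if $y_i\ge0$ and $s_i=-1$ otherwise. On $[y_i,y_{i+1}]$ put
\[
v(y):=\frac{r^2}{1+r|y_i|}\exp\Big(3K\lambda-\lambda s_i\frac{y-y_i}{r}\Big).
\]
The exponent lies in $[0,6K\lambda]$, and
\[
\tfrac12\sigma^2v''+(f-y)v'
=\frac{v}{r^2}\Big[\tfrac12\sigma^2\lambda^2+\lambda s_ir(y-f)\Big]
\ge\frac{v}{r^2}(1+r|y_i|)\ge1.
\]
On this interval let $u$ be the product of $v$ with a smooth cutoff that equals $1$ outside $\mathcal N$, vanishes near $y_i$ and $y_{i+1}$, and has $k$th derivative bounded by $Cr^{-k}$ for $k\le2$. Then $|u^{(k)}|\le Cr^{2-k}/(1+r|y_i|)$. Hence $u''$ and $(f-y)u'$ are bounded by $C$, uniformly in $i$, and \eqref{corr} follows.

\vspace{0.2cm}
\noindent\textit{Step 4: The time spent near $r$.}
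Let $\chi$ be smooth and supported in $I$, with $0\le\chi\le1$, $\chi(v)=1$ for $|v-r|\le\vartheta r/2$, and $|\chi^{(k)}|\le Cr^{-k}$ for $k\le2$. Apply It\^o's formula to $u(X)\chi(D)^2$ on $[0,\zeta]$. The stochastic integrals have bounded integrands, and the remaining terms are estimated as follows.
\begin{itemize}
\item By \eqref{corr} and \eqref{good}, the terms in which only $u$ is differentiated contribute a drift of at least $\chi(D)^2-C\Ind_I(D)q/m(r)^2$.
\item The terms in which only $\chi^2$ is differentiated are bounded in absolute value by $Cr(|\Delta|+|D|)+C\Ind_I(D)q$.
\item Since $|d\langle X,D\rangle|\le\|\sigma\|_\infty\sqrt q\,dt$, the cross term is bounded in absolute value by $C\chi(D)\sqrt q\le\frac12\chi(D)^2+C\Ind_I(D)q$.
\item The values at times $0$ and $\zeta$ satisfy $|u(X)|\chi(D)^2\le Cr|D|$.
\end{itemize}
Taking expectations, and using $m(r)\le1$ and \eqref{qv}, we obtain
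\[
\E\int_0^\zeta\Ind_{\{|D_t-r|\le\vartheta r/2\}}dt
\le Cr\sd+\frac{C}{m(r)^2}\E\int_0^\zeta\Ind_I(D_t)q_tdt
\le\frac{C\sd r}{m(r)^2}.
\]

\vspace{0.2cm}
\noindent\textit{Step 5: Integration over scales.}
Exchanging $x$ and $x'$ gives the same bound for $-D$. Cover $(r/2,r]$ by a bounded number of intervals of the form used in Step 4, with centres $r'\in[r/2,r]$, where $m(r')\ge m(r)/2$. Together with \eqref{small}, this gives
\begin{equation}\label{shell}
\E\int_0^\zeta\Ind_{\{r/2<|D_t|\le r\}}dt\le\frac{C\sd r}{m(r)^2+\eps^2}
\end{equation}
for $r\le1/K$. For $r>1/K$ the left-hand side is at most $2\sd/r$ by Markov's inequality, and $m(r)^2+\eps^2\le Cr^2$. So \eqref{shell} holds for all $r>0$. Finally, for $v>0$,
\[
g(v)\log2\le\int_0^\infty\Ind_{\{r/2<v\le r\}}g(r)\frac{dr}{r},
\]
and \eqref{occ} follows by Fubini's theorem.
\end{proof}

\subsection{Concentration of increments}

Let $\sigma$ be $m$-rough, so that $q\le C_1(m(|D|)^2+\eps^2)$ with $C_1$ depending only on $\sigma$ and $m$. For a pair of sites define
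\begin{align*}
\Lambda(\tau)&:=\tau\|G\|_\infty\|w(x,\cdot)-w(x',\cdot)\|_{L^1}+(1+C_1)\Gamma(\tau,\eps),\\
\Theta(r,\eps)&:=\int_0^\infty\frac{(v\wedge r)\,dv}{m(v)^2+\eps^2}.
\end{align*}
The quantity $\Lambda(\tau)$ bounds the amount by which an increment can grow, in expectation, during a time $\tau$. The next result shows that when $\Theta(r,\eps)\ll\tau$, little of the initial increment is still carried by values $|D|\le r$.

\begin{cor}\label{cor:conc}
Let $\sigma$ be $m$-rough and let $Y$ be a solution. For $0<\tau=t-s\le1$ and $r>0$,
\begin{gather}
\E_sD_t^\pm\le D_s^\pm+\Lambda(\tau),\qquad\E_s|D_t|\le|D_s|+2\Lambda(\tau),\label{growth}\\
\E_s[|D_t|\wedge r]\le\frac{C_*\Theta(r,\eps)}{\tau}\big(|D_s|+\Lambda(\tau)\big)+2\Lambda(\tau),\label{conc}
\end{gather}
where $C_*$ depends only on $\sigma$, $m$ and $M$.
\end{cor}

\begin{proof}
Lemma \ref{lem:YW} gives \eqref{growth}. Apply Proposition \ref{prop:occ} on $[s,t]$, conditionally on any event of $\cF_s$, with $g(v)=v\wedge r$. Bounding $\sd$ by means of \eqref{growth}, we get
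\[
\int_s^t\E_s[|D_u|\wedge r]du\le C_*\Theta(r,\eps)(|D_s|+\Lambda(\tau)).
\]
For $u\in[s,t]$, Jensen's inequality and \eqref{growth} give
\[
\E_u[|D_t|\wedge r]\le(\E_u|D_t|)\wedge r\le|D_u|\wedge r+2\Lambda(\tau).
\]
Take $\E_s$ and average over $u$.
\end{proof}

\section{Non-existence of solutions}\label{sec:none}

\subsection{Random field solutions}

We rule out a notion of solution much weaker than that of Definition \ref{def:sol}.

\begin{defin}
A local weak solution on a set $A\subset\R^N$ consists of a filtered probability space carrying a white noise $W$, an initial condition satisfying {\rm(\textbf{A2})}, a predictable field $Y$, and a bounded stopping time $\zeta$ with $\E\zeta>0$, such that the following holds. For every $x\in A$ there is a continuous adapted process $X^x$ that solves \eqref{site} on $[0,\zeta]$ and agrees there with $Y(\cdot,x)$, $dt\otimes\bbP$-almost everywhere.
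\end{defin}

\begin{thm}\label{thm:none}
Suppose that $\int_0^1m(r)^{-2}dr<\infty$. Then $m$-rough coefficients exist. For any such coefficient, any $\varphi$ with $\|\varphi\|_{L^2}=1$, and any $w$ and $G$ satisfying {\rm(\textbf{A1})}, equation \eqref{NF} has no local weak solution on any uncountable set.
\end{thm}

\begin{proof}
The hypothesis forces $\ell$ to be unbounded, so Lemma \ref{lem:rough} applies. Suppose that there is a local weak solution on an uncountable set $A$.

A function that is measurable for a product $\sigma$-algebra involves only countably many measurable rectangles. Hence there is a countably generated $\sigma$-algebra $\mathcal H\subset\cF$ such that $\zeta$ is $\mathcal H$-measurable and $Y_0$, $Y$, $F$ are measurable for the product of $\mathcal H$ with the Borel sets. On $\{\zeta>0\}$ we have
\[
X^x_\zeta=\lim_{k\to\infty}k\int_{(\zeta-1/k)^+}^\zeta Y(s,x)ds
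\]
almost surely, and on $\{\zeta=0\}$ we have $X^x_\zeta=Y_0(x)$. Thus, for each $x\in A$,
\[
\Xi(x):=\big(Y_0(x),\,X^x_\zeta,\,\Ind_{[0,\zeta]}Y(\cdot,x),\,\Ind_{[0,\zeta]}F(\cdot,x)\big)
\]
belongs to the separable Banach space $L^1(\mathcal H)^2\times L^1(\mathcal B(\R^+)\otimes\mathcal H)^2$, which we equip with the sum of the four norms.

For distinct $x,x'\in A$ the distance $\|\Xi(x')-\Xi(x)\|$ is exactly the quantity $\sd$ of Proposition \ref{prop:occ}. Taking $g\equiv1$ there gives
\[
\|\Xi(x')-\Xi(x)\|\ge\frac{\E\zeta}{C}\Big(\int_0^\infty\frac{dr}{m(r)^2}\Big)^{-1}>0,
\]
and this bound does not depend on $x$ or $x'$. A separable space cannot contain an uncountable uniformly separated set.
\end{proof}

\begin{rem}
The theorem applies to $m_\gamma$ for every $\gamma<1/2$, and allows $\sigma$ to be arbitrarily close to $1$. The corresponding system of finitely many sites has a weak solution by Skorokhod's theorem. The obstruction is that distinct sites stay a fixed distance apart in $L^1$, however strongly their noises are correlated, so they cannot be assembled into a measurable field. Joint measurability is what gives a meaning to the interaction term in \eqref{NF}.
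\end{rem}

\subsection{Hilbert space valued solutions}

The other approach developed in \cite{FI} regards $Y(t)$ as an element of a weighted space. It does not avoid the obstruction. Let $\rho\in L^1(\R^N)$ be strictly positive, let $H=L^2(\R^N,\rho)$, and let $\mathcal W$ be the cylindrical Wiener process on $L^2(\R^N)$ associated with $W$. Define
\[
\mathbf F(h)(x):=\int w(x,y)G(h(y))dy,\qquad
\mathbf B(h)(u)(x):=\sigma(h(x))\int\varphi(x-y)u(y)dy.
\]
If $\sigma$ is bounded and continuous, then $\mathbf F$ and $\mathbf B$ are bounded continuous maps from $H$ into $H$ and into the Hilbert--Schmidt operators from $L^2(\R^N)$ to $H$, respectively.

\begin{cor}\label{cor:hilbert}
Under the hypotheses of Theorem \ref{thm:none}, with $\sigma$ $m$-rough and $Y_0$ satisfying {\rm(\textbf{A2})}, the equation
\[
dY(t)=(-Y(t)+\mathbf F(Y(t)))dt+\mathbf B(Y(t))d\mathcal W(t),\qquad Y(0)=Y_0,
\]
has no continuous adapted $H$-valued solution on any interval $[0,T]$, $T>0$, on any probability space.
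\end{cor}

\begin{proof}
Suppose that there is one, and choose a predictable representative $Y(t,x)$. For almost every $x$ we may define the continuous process
\[
X^x_t:=Y_0(x)+\int_0^t(F(s,x)-Y(s,x))ds+\int_0^t\sigma(Y(s,x))dB^x_s,
\]
and we may choose it jointly measurable. Since $\sigma$ is bounded and $h\rho\in L^1$ for $h\in H$, the stochastic Fubini theorem \cite[Theorem 2.6]{Walsh} gives $\langle Y(t),h\rangle_H=\int X^x_th(x)\rho(x)dx$ almost surely, for each $t$. Letting $h$ range over a basis, we find that for almost every $x$, $X^x=Y(\cdot,x)$ almost everywhere on $[0,T]\times\Omega$. This is a local weak solution on a set of full measure, contrary to Theorem \ref{thm:none}.
\end{proof}

\section{Loss of spatial regularity}\label{sec:loss}

In this section the equation is well-posed by Theorem \ref{thm:exist}. We look at the solution along a segment parametrized by $[0,1]$. For a subinterval $I$, we write $D_I(t)$ for the increment of $x\mapsto X^x_t$ across $I$, and $\Lambda_I$ for the function $\Lambda$ attached to its endpoints. Each argument uses only countably many sites, so its conclusion holds for every modification of the solution.

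\subsection{The threshold for H\"older continuity}

For $\alpha\in(0,1)$ let $b=2^{-1/\alpha}<1/2$. Consider the symmetric Cantor set in $[0,1]$ whose $n$th generation consists of $2^n$ intervals of length $b^n$. Its Cantor function $\mathcal C_\alpha$, extended by constants to $\R$, is bounded and $\alpha$-H\"older continuous.

\begin{thm}\label{thm:cantor}
Suppose that $m(r)$ is not $o(r\sqrt{\log(1/r)})$. There is a bounded, uniformly positive $\sigma\in C^m$ for which \eqref{NF} is well-posed and the following holds. Assume {\rm(\textbf{A3}$_1$)}, let $t\in(0,1]$, and let $Y$ be the solution with $Y_0(x)=\mathcal C_\alpha(x_1)$.
\begin{itemize}
\item[(i)] There is $\eta_0<1$, independent of $\alpha$, such that if $\eta_0<\eta<\alpha<1$, no modification of $Y(t,\cdot)$ is almost surely locally $\eta$-H\"older continuous.
\item[(ii)] If moreover $\int_0^1rm(r)^{-2}dr<\infty$, then for every $\alpha\in(0,1)$ no modification of $Y(t,\cdot)$ is almost surely continuous.
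\end{itemize}
\end{thm}

\begin{proof}
Replace $\ell(r)$ on $(0,1]$ by $\ell(r)\wedge(1+\frac12\log(1/r))$. This gives a smaller modulus, with exponent $a\wedge\frac12$. It preserves the hypothesis of the theorem and that of (ii), and it makes $\int_0m^{-2}$ diverge. Let $\sigma$ be rough for the new modulus, which we still call $m$. We work on the unit segment of the first coordinate axis. Taking $\delta=|I|$ in \eqref{Gamma} gives
\begin{equation}\label{Llog}
\Lambda_I(t)\le C|I|\log^2(e/|I|).
\end{equation}
Let $\eps_n$ be the value of $\eps$ for an interval of length $b^n$. By subadditivity, $\lceil b^{-n}\rceil\eps_n$ is at least the minimum of $\eps$ over lengths in $[1,2]$. Hence $\eps_n\ge cb^n$.

\vspace{0.2cm}
\noindent\textit{Step 1: A necessary condition.}
Let $\mathcal E(n,r)$ be the event that $|D_I(t)|\le r$ for every interval $I$ of generation $n$. We claim that if $n_j\to\infty$ and $\bbP(\mathcal E(n_j,r_j))\to1$, then
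\begin{equation}\label{necessary}
\Theta_*:=\limsup_{j\to\infty}\Theta(r_j,\eps_{n_j})\ge\frac{t}{eC_*}.
\end{equation}
Fix $k$ and let $I_0=[0,b^k]$. For $n>k$, this interval is the union of $2^{n-k}$ intervals of generation $n$, each with initial increment $2^{-n}$, and of gaps with initial increment $0$. There are $2^{i-k}$ gaps of length $(1-2b)b^i$ for each $k\le i<n$. By \eqref{Llog}, the sum of $\Lambda_I(t)$ over all these pieces is at most $2^{-k}\kappa_k$, where
\[
\kappa_k:=C\sum_{i\ge k}(2b)^i(1+i)^2\longrightarrow0\quad\text{as }k\to\infty.
\]
On $\mathcal E(n,r)$ we may replace $|D_I(t)|$ by $|D_I(t)|\wedge r$ for the intervals of generation $n$. Using \eqref{conc} for these and \eqref{growth} for the gaps, we get
\[
2^k\,\E\big[|D_{I_0}(t)|\Ind_{\mathcal E(n,r)}\big]\le\frac{C_*}{t}\Theta(r,\eps_n)(1+\kappa_k)+2\kappa_k.
\]
On the other hand, taking expectations in \eqref{D} gives $2^k\E D_{I_0}(t)\ge e^{-1}-C(2b)^k$. Let $j\to\infty$ and then $k\to\infty$ to obtain \eqref{necessary}.

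\vspace{0.2cm}
\noindent\textit{Step 2: Proof of (i).}
There are $c_*>0$ and $r_j\to0$ with $\ell(r_j)^2\ge c_*\log(1/r_j)$. Choose $\eta_0\in(0,1)$ so that $(1/\eta_0-1)/c_*<t/(eC_*)$, and let $n_j$ be the least integer with $b^{\eta_0n_j}\le r_j$. If $Y(t,\cdot)$ were almost surely locally $\eta$-H\"older with $\eta>\eta_0$, we would have $\bbP(\mathcal E(n_j,r_j))\to1$.

Since $m(v)\ge v\ell(r)$ for $v\le r$,
\[
\Theta(r,\eps)\le\frac{1}{2\ell(r)^2}\log\Big(1+\frac{r^2\ell(r)^2}{\eps^2}\Big)+\int_1^\infty\frac{dv}{v^2\ell(rv)^2}.
\]
The last integral tends to $0$ with $r$, by dominated convergence. As $\eps_{n_j}\ge cr_j^{1/\eta_0}$, we find $\Theta_*\le(1/\eta_0-1)/c_*$. This contradicts \eqref{necessary}.

\vspace{0.2cm}
\noindent\textit{Step 3: Proof of (ii).}
If $Y(t,\cdot)$ were almost surely continuous, then $\bbP(\mathcal E(n,r))\to1$ for every fixed $r>0$. But $\Theta(r,\eps)\le\int_0^\infty(v\wedge r)m(v)^{-2}dv$, which tends to $0$ with $r$. For small $r$ this again contradicts \eqref{necessary}.
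\end{proof}

\subsection{Discontinuities from smooth data}

The previous proof relies on an initial increment that is already concentrated on a thin set. For H\"older coefficients we now show that the equation produces such concentration by itself, from any initial condition.

\begin{thm}\label{thm:jumps}
Let $1/2<\gamma<\alpha\le1$, let $\sigma$ be $m_\gamma$-rough, and assume {\rm(\textbf{A3}$_\alpha$)}. Fix $t>0$ and distinct points $x,x'\in\R^N$. Divide the segment $[x,x']$ into $2^n$ equal cells, and let $J_n$ be the largest absolute increment of $Y(t,\cdot)$ across a cell. Then
\[
\limsup_{n\to\infty}J_n>0\qquad\text{almost surely}.
\]
Consequently, for each $t>0$, every modification of $Y(t,\cdot)$ is almost surely discontinuous at a dense set of points.
\end{thm}

\begin{proof}
Write $D=D_{[0,1]}$ for the increment across the whole segment. We shall show that, up to a small error, $|D(t)|$ is bounded by the increments across a number of cells that does not grow with $n$. Constants may depend on $t$, $x$, $x'$ and the data, but not on the integers $k_0$, $k$, $n$ below.

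\vspace{0.2cm}
\noindent\textit{Step 1: Exponents.}
Put $\beta=\alpha(2-1/\gamma)$ and $\nu=2-2\gamma$, which both lie in $(0,1)$. The assumption $\alpha>\gamma$ is equivalent to $1-\beta<\nu$. Fix $\lambda\in(1-\beta,\nu)$. Direct integration gives
\begin{equation}\label{Theta}
\Theta(r,\eps)\le Cr^\nu,\qquad r\le1.
\end{equation}
For $|I|=h$ and $\tau\le1$, take $\delta=h^{\alpha/\gamma}\wedge(h^\alpha\sqrt\tau)$ in \eqref{Gamma}. Then
\[
\Gamma(\tau,\eps)\le\delta+C\tau h^{2\alpha}/\delta\le C(\delta+\tau h^\beta).
\]
Since $\alpha\le1<\alpha/\gamma$, there is $\theta\in(0,1/2]$ with $(1-2\theta)\alpha/\gamma+2\theta\alpha=1$. Bounding the minimum by the corresponding geometric mean gives $\delta\le h\tau^\theta$. The remaining term in $\Lambda_I(\tau)$ is at most $C\tau h^\alpha\le C\tau h^\beta$. By H\"older's inequality, any family $\Pi$ of non-overlapping subintervals of $[0,1]$ therefore satisfies
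\begin{equation}\label{production}
\sum_{I\in\Pi}\Lambda_I(\tau)\le C\big(\tau^\theta+\tau(\#\Pi)^{1-\beta}\big).
\end{equation}

Let $\tau_k=2^{-\lambda k}$. Take $k_0\ge1$ so large that $\sum_{k>k_0}\tau_k<t$, and take $n>k_0$. Define
\[
s_k:=t-\sum_{j=k_0+1}^k\tau_j,\qquad k_0\le k\le n.
\]
Thus $0<s_n<s_{n-1}<\dots<s_{k_0}=t$ and $s_{k-1}-s_k=\tau_k$.

\vspace{0.2cm}
\noindent\textit{Step 2: Selecting cells at time $s_n$.}
Let $\varsigma=1$ if $D(s_n)\ge0$ and $\varsigma=-1$ otherwise. Let $z_0,\dots,z_{2^n}$ be the values of the solution at time $s_n$ at the grid points, multiplied by $\varsigma$. Then $z_{2^n}-z_0=|D(s_n)|$. If this vanishes, we select no cells.

Otherwise consider the record indices $i$, those with $z_i>\max_{j<i}z_j$. The corresponding intervals $[z_{i-1},z_i]$ cover $[z_0,z_{2^n}]$, and their right endpoints increase with $i$. Choose a subcover from which no member can be removed, taking the first one in some fixed ordering, and select the corresponding cells. By minimality:
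\begin{itemize}
\item the left endpoints also increase, and consecutive members intersect;
\item the first member contains $z_0$ and the last contains $z_{2^n}$;
\item all other members lie in $[z_0,z_{2^n}]$, and no point belongs to three members.
\end{itemize}
Call the first and last selected cells \emph{outer}, and let $\cA_n$ be the family of the other selected cells. Let $\cG_n$ be the family of \emph{gaps}, that is, the closures of the components of the complement of the selected cells in $[0,1]$. The three properties give
\begin{equation}\label{start}
\sum_{I\in\cA_n}|D_I(s_n)|\le2|D(s_n)|,\qquad
\varsigma D_I(s_n)\le0\quad\text{for all }I\in\cG_n.
\end{equation}

\vspace{0.2cm}
\noindent\textit{Step 3: Thinning.}
For $k=n,n-1,\dots,k_0+1$ define
\[
\cA_{k-1}:=\{I\in\cA_k:\ |D_I(s_{k-1})|>2^{-k}\},
\]
and let $\cG_{k-1}$ be the family of gaps left by $\cA_{k-1}$ and the outer cells. Each member of $\cG_{k-1}$ is a union of members of $\cG_k$ and of discarded cells. The sign $\varsigma$ and the families $\cA_k$, $\cG_k$ are $\cF_{s_k}$-measurable, and there are only finitely many intervals with endpoints on the grid. We may therefore apply Corollary \ref{cor:conc} on $[s_k,s_{k-1}]$ to their members. Set
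\[
V_k:=\E\sum_{I\in\cA_k}|D_I(s_k)|,\quad
U_k:=\E\sum_{I\in\cG_k}(\varsigma D_I(s_k))^+,\quad
P_k:=\E\sum_{I\in\cA_k\cup\cG_k}\Lambda_I(\tau_k).
\]
By \eqref{start} and \eqref{moments}, $V_n\le C$ and $U_n=0$.

We have $\#\cA_n\le2^n$, and $\E\#\cA_k\le2^{k+1}V_k$ for $k<n$. Also $\#\cG_k\le\#\cA_k+3$. Hence \eqref{production}, Jensen's inequality and $\lambda>1-\beta$ give
\[
P_k\le C\big(\tau_k^\theta+\tau_k2^{(1-\beta)k}(1+V_k)\big)\le C2^{-ck}(1+V_k).
\]
By \eqref{growth}, $V_{k-1}\le V_k+2P_k$, and so $1+V_{k-1}\le(1+C2^{-ck})(1+V_k)$. It follows that
\begin{equation}\label{V}
V_k\le C,\qquad P_k\le C2^{-ck},\qquad\E\#\cA_{k_0}\le C2^{k_0}.
\end{equation}

A cell discarded at time $s_{k-1}$ satisfies $|D_I(s_{k-1})|=|D_I(s_{k-1})|\wedge2^{-k}$. Using the subadditivity of the positive part, and then \eqref{growth}, \eqref{conc} and \eqref{Theta}, we obtain
\begin{align*}
U_{k-1}&\le\E\sum_{I\in\cG_k}(\varsigma D_I(s_{k-1}))^++\E\sum_{I\in\cA_k}\big(|D_I(s_{k-1})|\wedge2^{-k}\big)\\
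&\le U_k+3P_k+C2^{-(\nu-\lambda)k}(V_k+P_k).
\end{align*}
Since $\lambda<\nu$, summing over $k$ and using \eqref{V} gives
\begin{equation}\label{U}
U_{k_0}\le C2^{-ck_0}.
\end{equation}

\vspace{0.2cm}
\noindent\textit{Step 4: If $J_n\to0$, then $D(t)=0$.}
We have $|D(t)|\le\varsigma D(t)+2|D(t)-D(s_n)|$. Split $\varsigma D(t)$ over the outer cells, $\cA_{k_0}$ and $\cG_{k_0}$. This gives $|D(t)|\le Q_nJ_n+R_n$, where
\[
Q_n:=2+\#\cA_{k_0},\qquad
R_n:=\sum_{I\in\cG_{k_0}}(\varsigma D_I(t))^++2|D(t)-D(s_n)|.
\]
By \eqref{V}, \eqref{U} and the bound $\E|D(t)-D(s_n)|\le C(t-s_n)^{1/2}$, we have $\E Q_n\le C2^{k_0}$ and $\E R_n\le C2^{-ck_0}$.

Let $\mathcal Z=\{J_n\to0\}$. For fixed $k_0$ the sequence $(Q_n)$ is tight, so $Q_nJ_n\Ind_{\mathcal Z}\to0$ in probability. Hence
\[
\E\big[(|D(t)|\wedge1)\Ind_{\mathcal Z}\big]\le C2^{-ck_0}.
\]
Letting $k_0\to\infty$ shows that $D(t)=0$ almost surely on $\mathcal Z$.

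\vspace{0.2cm}
\noindent\textit{Step 5: $D(t)\ne0$ almost surely.}
For $s<t$, equation \eqref{D} gives
\[
e^tD(t)=e^sD(s)+\int_s^te^u\Delta_udu+\xi,\qquad\xi:=\int_s^te^udZ_u.
\]
For the fixed pair $x,x'$ we have $c\le q\le C$. Thus $\E_s\xi=0$, $\E_s\xi^2\ge c(t-s)$ and $\E_s\xi^4\le C(t-s)^2$. H\"older's inequality gives $\E_s\xi^\pm\ge c\sqrt{t-s}$. By the Paley--Zygmund inequality,
\[
\bbP(\pm\xi\ge c\sqrt{t-s}\mid\cF_s)\ge c
\]
for both signs. The drift integral is at most $C(t-s)$ in absolute value. Choosing the sign of $D(s)$, we see that $\bbP(D(t)\ne0\mid\cF_s)\ge c$ for all $s$ close to $t$. By continuity, $D(t)$ is measurable for $\bigvee_{s<t}\cF_s$. L\'evy's zero-one law, applied along $s\uparrow t$, gives $\Ind_{\{D(t)\ne0\}}\ge c$ almost surely.

Steps 4 and 5 show that $\bbP(\mathcal Z)=0$. A function that is continuous on a compact segment is uniformly continuous there, so $Y(t,\cdot)$ almost surely has a discontinuity on $[x,x']$. Applying this to all segments with rational endpoints proves the last assertion.
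\end{proof}

\begin{example}
Take $Y_0\equiv0$, a Gaussian $\varphi$, a sigmoid $G$, and $w(x,y)=w_0(x-y)$ with $w_0$ a difference of Gaussians. Then {\rm(\textbf{A3}$_1$)} holds. For $\gamma\in(0,1)$ let $\sigma=1+\mu S$, where $S$ is the series \eqref{S} for the modulus $m_\gamma$. When $\mu=0$ the noise is additive and the solution is continuous. Now let $\mu>0$ be arbitrarily small. If $\gamma>1/2$, there is a unique solution, and at each fixed positive time it is almost surely discontinuous on a dense set. If $\gamma<1/2$, there is no solution.
\end{example}

\section{Conclusion}\label{sec:concl}

The Lipschitz condition on $\sigma$ plays different roles in the two theorems of \cite{FI}. Within our class of moduli, it can be relaxed for existence exactly as far as the Yamada--Watanabe condition. Beyond that point, neither a larger probability space nor the Hilbert space formulation of Corollary \ref{cor:hilbert} provides a solution for rough coefficients. For H\"older regularity it can be relaxed only by a factor $o(\sqrt{\log(1/r)})$. Between these thresholds there are well-posed equations, with smooth kernels and constant initial data, whose solutions are discontinuous in every open set.

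Our counterexamples use coefficients that oscillate on every interval. They show what cannot be deduced from a modulus of continuity, and do not decide the regularity of solutions for coefficients with isolated singularities, such as a square root. We have also not determined whether the restriction $\alpha>\gamma>1/2$ in Theorem \ref{thm:jumps} is needed, or the exact threshold for mere continuity, which lies between the conditions of Theorem \ref{thm:reg} and Theorem \ref{thm:cantor}(ii).

\end{document}
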